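# A short proof of the eigenvector estimate for a perturbed symmetric eigenproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a positive definite matrix $B$ perturbed by $m$ rank-one matrices of the form $\sqrt B\,vv^T\sqrt B$. Gissler, Auger and Hansen bounded the coordinates of the perturbed eigenvectors, in an eigenbasis of $B$, by a constant times the square root of a ratio of eigenvalues of $B$. We deduce their theorem from one inequality between quadratic forms, which controls the eigenvalues and the eigenvectors together. The resulting constant does not depend on the dimension. In dimension at least two, it is the best possible for given norms of the vectors $v$.

## 1. Introduction

Given a $d\times d$ real symmetric matrix $B$ with eigenvalues $\lambda_1\geqslant\dots\geqslant\lambda_d>0$ and vectors $v^{(1)},\dots,v^{(m)}\in\mathbb R^d$, we compare the eigenvectors of $B$ with those of

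$$
A^{(m)}=B+\sqrt B\,\sum_{k=1}^m [v^{(k)}][v^{(k)}]^T\sqrt B ,\tag{$P_m$}
$$

where $\sqrt B$ is the positive definite square root of $B$. Gissler, Auger and Hansen [1] studied this question for ill-conditioned $B$, because the optimization algorithm CMA-ES updates its covariance matrix in this way. We give a short proof of their main theorem in the following form, which is a special case of Theorem 3 below.

**Theorem 1.** *Let $i,j\in\{1,\dots,d\}$. Let $e_i^{(m)}$ be any unit eigenvector of $A^{(m)}$ for its $i$-th largest eigenvalue, counted with multiplicity, and let $e_j^{(0)}$ be any unit eigenvector of $B$ for $\lambda_j$. Then*

$$
\left|\left\langle e_i^{(m)},e_j^{(0)}\right\rangle\right|\leqslant\sqrt\kappa\times\sqrt{\frac{\min\{\lambda_i,\lambda_j\}}{\max\{\lambda_i,\lambda_j\}}},
\qquad\text{where }\ \kappa=1+\sum_{k=1}^m\|v^{(k)}\|^2 .\tag{1}
$$

Theorem 1 of [1] asserts this bound with a constant that is polynomial in $d$ and $\max_k\|v^{(k)}\|$. It follows from (1), since $\sqrt\kappa\leqslant1+\sqrt m\max_k\|v^{(k)}\|$. The explicit version [1, Theorem 4] follows as well (Section 3.2).

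The proof in [1] starts with $m=1$. It combines the Bunch–Nielsen–Sorensen formula [2] with a refined Gershgorin estimate, and treats repeated eigenvalues and zero entries by passing to a limit. It then proceeds by induction on $m$. None of these steps is needed here.

The closest earlier work concerns graded matrices, that is, matrices $SHS$ with $S$ diagonal and $H$ well conditioned. In an eigenbasis of $B$, the matrix $A^{(m)}$ has this form. Bounds of the type (1) for graded matrices are due to Barlow and Demmel [3] and to Demmel and Veselić [4]. Mathias [5] reduced the constant to the square root of the condition number of $H$, so we claim no novelty for inequality (1) itself. His approach bounds the operator norm of the eigenvector matrix after rescaling it on both sides, and a separate perturbation theorem then compares the eigenvalues. (This account of [3–5] is from memory and has not been checked against the originals.) A related bound under a relative gap condition is given by Jirak and Wahl [6, Lemma 4].

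Our argument uses the subspace intersection familiar from the proof of Weyl's monotonicity theorem [7, Sections 4.2–4.3]. The observation is that the inequality in that proof, evaluated at a second test vector, already gives the eigenvector bound. Thus the two parts of the graded-matrix approach become one, and no rescaling, matrix inverse or operator norm is required. That approach is itself short, so the saving over it is smaller than the saving over [1]. We assume only the spectral theorem and the Cauchy–Schwarz inequality.

Section 2 proves the comparison inequality. Section 3 deduces Theorem 1, recovers the constants of [1], and shows that the bound is tight.

## 2. Comparing $(P_m)$ with the initial matrix

For symmetric matrices, write $X\preceq Y$ if $z^TXz\leqslant z^TYz$ for all $z\in\mathbb R^d$. We have $z^TA^{(m)}z=z^TBz+\sum_k\langle v^{(k)},\sqrt Bz\rangle^2$ and $\|\sqrt Bz\|^2=z^TBz$. Hence, by the Cauchy–Schwarz inequality,

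$$
B\preceq A^{(m)}\preceq\kappa B .\tag{2}
$$

This is the only property of $(P_m)$ needed for Theorem 1. The next lemma will be applied to each of its two halves.

**Lemma 2.** *Let $0\preceq X\preceq Y$ be symmetric matrices with eigenvalues $\alpha_1\geqslant\dots\geqslant\alpha_d$ and $\beta_1\geqslant\dots\geqslant\beta_d$, and corresponding orthonormal eigenbases $(x_k)$ and $(y_k)$. Then, for all $i,j$,*

$$
\text{(a)}\quad\alpha_i\langle x_i,y_j\rangle^2\leqslant\beta_j,
\qquad\qquad
\text{(b)}\quad\alpha_i\leqslant\beta_i .
$$

*Proof.* Let $z$ be a unit vector in $\operatorname{span}(y_j,\dots,y_d)$. Since the $\alpha_k$ are nonnegative and both sequences are ordered,

$$
\alpha_i\sum_{k\leqslant i}\langle x_k,z\rangle^2
\leqslant\sum_{k}\alpha_k\langle x_k,z\rangle^2
=z^TXz\leqslant z^TYz
=\sum_{k\geqslant j}\beta_k\langle y_k,z\rangle^2\leqslant\beta_j .
$$

For (a), take $z=y_j$. For (b), take $j=i$ and choose $z$ to lie also in $\operatorname{span}(x_1,\dots,x_i)$, so that the leftmost sum equals $1$. Such a $z$ exists because the dimensions of the two spans add up to $d+1$. $\square$

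## 3. Bounding the eigenvectors of $(P_m)$

### 3.1. Perturbation of arbitrary rank

**Theorem 3.** *Let $A,B$ be symmetric positive definite matrices with $B\preceq A\preceq\kappa B$ for some $\kappa\geqslant1$. Denote their eigenvalues by $\nu_1\geqslant\dots\geqslant\nu_d$ and $\lambda_1\geqslant\dots\geqslant\lambda_d$, respectively. If $u,e$ are unit vectors with $Au=\nu_iu$ and $Be=\lambda_je$, then*

$$
\langle u,e\rangle^2\leqslant\kappa\,\min\left\{\frac{\lambda_i}{\lambda_j},\frac{\lambda_j}{\lambda_i}\right\}.
$$

*Proof.* Choose ordered orthonormal eigenbases of $A$ and $B$ in which $u$ is the $i$-th vector and $e$ is the $j$-th vector, respectively. Lemma 2(a) for $B\preceq A$, followed by Lemma 2(b) for $A\preceq\kappa B$, gives

$$
\lambda_j\langle u,e\rangle^2\leqslant\nu_i\leqslant\kappa\lambda_i .
$$

Lemma 2(b) for $B\preceq A$, followed by Lemma 2(a) for $A\preceq\kappa B$, gives

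$$
\lambda_i\langle u,e\rangle^2\leqslant\nu_i\langle u,e\rangle^2\leqslant\kappa\lambda_j .\qquad\square
$$

By (2), Theorem 3 applies to $A=A^{(m)}$. This completes the proof of Theorem 1.

### 3.2. Explicit constants for a sum of $m$ rank-one matrices

Theorem 4 of [1] takes $B$ diagonal and assumes $\|v^{(k)}\|_\infty\leqslant V$ for all $k$, where $t:=dV^2\geqslant1$. It states (1) with $\sqrt\kappa$ replaced by $C_m$, defined by

$$
C_0=1,\qquad C_{m+1}=5d^7V^4C_m^5\sqrt{1+mt}.
$$

Under these assumptions $\kappa\leqslant1+mt$, so it suffices to check that $C_m^2\geqslant1+mt$. This is an equality for $m=0$. Since $d^7V^4\geqslant t^2\geqslant t\geqslant1$, every $C_m$ is at least $1$, and

$$
C_{m+1}^2\geqslant25t^2(1+mt)\geqslant(1+t)(1+mt)\geqslant1+(m+1)t .
$$

Thus $\sqrt\kappa\leqslant C_m$ for all $m$, and Theorem 1 implies [1, Theorem 4].

### 3.3. Tightness

In [1], tightness of the rate is shown for an example with $d=2$, $m=1$, and is supported numerically in higher dimensions. The next proposition treats both the constant and the rate. Its second part is an elementary instance of the eigenvector approximations known for graded matrices; see Stewart [8]. We write $[u]_j$ for the $j$-th coordinate of $u$.

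**Proposition 4.** *Let $d\geqslant2$ and $m\geqslant1$.*

*(i) For any prescribed norms $\|v^{(1)}\|,\dots,\|v^{(m)}\|$, there is an instance of $(P_m)$ with equality in (1).*

*(ii) Fix $v^{(1)},\dots,v^{(m)}$ and set $H=I+\sum_k[v^{(k)}][v^{(k)}]^T$. Let $B=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ vary so that $\lambda_2/\lambda_1\to0$. Then, for every $j$,*

$$
\sqrt{\lambda_1/\lambda_j}\;\big|[e_1^{(m)}]_j\big|\longrightarrow|H_{j1}|/H_{11}.
$$

*In particular, the rate in (1) is attained for $i=1$ whenever $H_{j1}\neq0$.*

*Proof.* (i) Let $e$ be the last canonical basis vector. Take each $v^{(k)}$ to be a multiple of $e$ with the prescribed norm, and take $B=\operatorname{diag}(\kappa,\dots,\kappa,1)$. Then $A^{(m)}=\kappa I$, so we may choose $e_1^{(m)}=e_d^{(0)}=e$. For $(i,j)=(1,d)$, both sides of (1) equal $1$.

(ii) Let $u=e_1^{(m)}$, with its sign chosen so that $[u]_1\geqslant0$, and let $\nu_1$ be its eigenvalue. By (1), $[u]_l\to0$ for $l\geqslant2$, hence $[u]_1\to1$. Dividing the $j$-th row of $\sqrt BH\sqrt B\,u=\nu_1u$ by $\sqrt{\lambda_1\lambda_j}$ gives

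$$
\frac{\nu_1}{\lambda_1}\sqrt{\frac{\lambda_1}{\lambda_j}}\,[u]_j=\sum_{l=1}^dH_{jl}\sqrt{\frac{\lambda_l}{\lambda_1}}\,[u]_l\longrightarrow H_{j1}.
$$

The case $j=1$ shows that $\nu_1/\lambda_1\to H_{11}\geqslant1$. Dividing by $\nu_1/\lambda_1$ proves the claim. $\square$
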